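\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}

\title{Freeze-Tag is NP-Hard to Approximate within $3-\epsilon$\\ in High Dimension with $L_1$ distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract}\quad
The Freeze-Tag Problem (FTP) asks how quickly one active robot can awaken a swarm of $n$ robots, when every awakened robot joins the effort. Arkin et al.\ \cite{Arkin06}, who posed it in 2002, gave an approximation scheme for $L_p$ distances in fixed dimension and proved that ratios below $5/3$ are NP-Hard on weighted graphs. We prove that, for every $\epsilon>0$, the ratio $3-\epsilon$ is NP-Hard already with $L_1$ distance in dimension $O(\log n)$, and also on unweighted 3D grid graphs. The constant $3$ is the exact threshold when robots sleep in large groups. Our hard instances have $n^{\Omega(1)}$ robots at every occupied location, and for such instances we give a polynomial-time $3$-approximation in any metric. In quasi-polynomial time, groups of $C\log^2 n$ robots suffice, where $C$ is an absolute constant.}

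\medskip
\noindent{\small\textbf{Keywords}\quad Hardness of Approximation, Approximation Algorithms, Scheduling, Metric Embeddings, Swarm Robotics}

\section{Introduction}
An instance of the Freeze-Tag Problem \cite{Arkin06} places $n$ robots at points of a metric space or at nodes of a graph, possibly with many robots at one location. One robot, the source, is active and the rest are frozen. Active robots travel at unit speed and activate all robots at the locations they visit. We want to minimize the makespan, which is the time of the last activation. The optimum $\OPT$ is the least weighted depth of a binary wake-up tree on the robots \cite{Arkin06}. Hence it depends only on the distances between occupied locations, and it is monotone in them.

The exact geometric problem has been studied closely. It is NP-Hard in the Euclidean plane by Abel, Akitaya and Yu \cite{Yu17}, in 3D with $L_p$ distance for $p>1$ by Demaine and Rudoy \cite{Erik17}, and in 3D with $L_1$ distance by Silva \cite{Silva23}. Pedrosa and Silva \cite{PS25} later announced the planar $L_1$ case. None of these results can give a constant gap, because in dimension $d$ a $(1+\epsilon)$-approximation can be found in time $O(n\log n)+2^{(d/\epsilon)^{O(d)}}$ \cite{Arkin06,Return26}. For general metrics, K\"onemann, Levin and Sinha \cite{KLS05} gave an $O(\sqrt{\log n})$-approximation. The best lower bound we know of is still the factor $5/3$ for weighted graphs \cite{Arkin06} (see also \cite{BCGH24}), and Table~1 of \cite{Arkin06} leaves the lower bound for unweighted graphs open.

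In Silva's reduction a robot chooses which of two groups to visit first, and the other group is delayed by a short detour. We force such a detour at every step, so that each unit of progress costs three units of time. This gives a gap of $3-\epsilon$ on graphs (Theorem~\ref{thm:graph}). The gap survives with $L_1$ distance in dimension $O(\log n)$ (Theorem~\ref{thm:l1}) and on 3D grid graphs (Corollary~\ref{cor:grid}). Conversely, if every occupied location holds at least $B\ge C\log^2 n$ robots, one detour per step is enough: we obtain a $3$-approximation in time $n^{O(\log n/\log B)}$ (Theorem~\ref{thm:alg}). The lower bounds apply to the unrestricted problem, while the algorithm needs the assumption on group sizes.

Several of our tools come from other problems. Recursive and layered covering constructions were used by Halperin and Krauthgamer for group Steiner trees \cite{HK03} and by Chuzhoy et al.\ for asymmetric $k$-center \cite{Chuzhoy05}. From the latter we take the idea of letting the parameters grow rapidly between layers. Elkin and Kortsarz \cite{EK05} proved a $3-\epsilon$ bound for the different problem of telephone broadcast, and Trevisan \cite{Trevisan00} proved the inapproximability of geometric TSP in logarithmic dimension. Our algorithm uses height reduction in the spirit of Zelikovsky \cite{Zel97}, the rounding of Garg, Konjevod and Ravi \cite{GKR00}, and an exponential moment bound of the kind used by Guo et al.\ \cite{Guo19}.

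\section{Reduction}\label{sec:red}
We reduce from $3SAT$ through a gap version of $Set$-$Cover$. An instance consists of a ground set $X$, an indexed family $\cS$ of nonempty subsets of $X$, and an integer $k$. The following lemma is a standard form of the reduction of Lund and Yannakakis \cite{LY94}. We include its proof because we need all of the listed properties at once.

\begin{lemma}\label{lem:sc}
For every integer $g\ge1$ there are an integer $f$, a real $\gamma>0$, and a polynomial-time map from $3SAT$ formulas $\varphi$ to instances $(X,\cS,k)$ such that:
\begin{enumerate}
\item $|\varphi|\le k\le|X|$, $|\cS|\le fk$, and each element lies in at least one and at most $f$ sets;
\item if $\varphi$ is satisfiable, some subfamily of exactly $k$ sets covers $X$;
\item otherwise, every subfamily of at most $gk$ sets leaves at least $\gamma|X|$ elements uncovered.
\end{enumerate}
\end{lemma}

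\begin{proof}
The PCP and parallel repetition theorems \cite{ALMSS98,Raz98}, in the regular form of \cite{Feige98}, give the following. For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from $\varphi$ to a bipartite graph with sides $U,V$, regular on each side, with a function $\pi_a:\Sigma\to\Sigma$ on each edge $a$. A labeling $\ell$ satisfies $a=uv$ if $\pi_a(\ell(u))=\ell(v)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than an $\eta$ fraction of them.

Take $\eta=1/(16g^2)$. Replace each $u\in U$ by $|\varphi||V|$ copies and each $v\in V$ by $|\varphi||U|$ copies, repeating every edge between all copies of its ends. Soundness is preserved, as one sees by choosing a random copy of each vertex. The graph is now regular, with $h\ge|\varphi|$ vertices on each side.

The elements are the pairs $(a,z)$, where $a$ is an edge and $z\subseteq\Sigma$. For each left vertex $u$, right vertex $v$ and label $x$, create the sets
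\[
S_{u,x}=\{(a,z):u\in a,\ \pi_a(x)\in z\},\qquad S_{v,x}=\{(a,z):v\in a,\ x\notin z\}.
\]
Property 1 holds with $k=2h$ and $f=2|\Sigma|$. The $k$ sets given by a labeling that satisfies all edges cover every element.

A subfamily of at most $gk$ sets gives each vertex $u$ a list of labels $J(u)$. The average of $|J(u)|+|J(v)|$ over the edges $uv$ is at most $2g$, so this sum is at most $4g$ on at least half of the edges. If such an edge $a$ has $\pi_a(J(u))\cap J(v)\neq\emptyset$, random labels from the lists satisfy it with probability at least $1/(4g^2)$. When $\varphi$ is unsatisfiable, these edges therefore form at most a quarter of all edges. So at least a quarter of the edges have $\pi_a(J(u))\cap J(v)=\emptyset$, and for each of them $(a,J(v))$ is uncovered. Take $\gamma=2^{-|\Sigma|-2}$.
\end{proof}

\begin{theorem}\label{thm:graph}
For every integer $D\ge2$, it is NP-Hard to distinguish $\OPT\le D+2$ from $\OPT\ge3D$ on graphs with edge lengths $1$ and $2$. This holds even if every node has at least $n^\delta$ robots, for some $\delta=\delta(D)>0$.
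\end{theorem}

\begin{proof}
Let $F_0=\beta_0=1$. For $j=1,\dots,D$ in turn, define
\[
g_j=\lceil 4jF_{j-1}^2/\beta_{j-1}\rceil,\qquad F_j=F_{j-1}f_j,\qquad \beta_j=\beta_{j-1}\gamma_j/2,
\]
where $f_j,\gamma_j$ are given by Lemma~\ref{lem:sc} for $g=g_j$. These constants depend only on $D$. Given $\varphi$, let $(X_j,\cS_j,k_j)$ be the corresponding instances. Put $N_j=|X_1|\cdots|X_j|$, $N_0=1$ and $k_{D+1}=k_D$.

We first build a tree $T$. Its root has level $0$. For $1\le j\le D$, the nodes of level $j$ are the sequences
\[
(S_1,e_1,\dots,S_{j-1},e_{j-1},S_j)\qquad\text{with } S_i\in\cS_i \text{ and } e_i\in S_i .
\]
The parent of such a node is obtained by deleting its last two entries, or is the root if $j=1$. The \emph{word} of the node is $(e_1,\dots,e_{j-1})$ and its \emph{last set} is $S_j$. Two distinct nodes with the same level and word are \emph{twins}. The graph $G$ consists of the edges of $T$, of length $1$, and an edge of length $2$ between every two twins. Note that distinct nodes of the same level are at distance at least $2$.

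The root holds $k_1$ robots, including the source. A node of level $j$ with last set $S$ holds $(F_j+1)|S|k_{j+1}$ robots. The instance has size polynomial in $|\varphi|$ and every node holds at least $|\varphi|$ robots, which gives $\delta$.

We need two counts. First, at most $F_{j-1}|\cS_j|\le F_jk_j$ nodes of level $j$ share a word. Second, a tuple $(e_1,\dots,e_i)$ admits at most $F_i$ choices of sets $S_1\ni e_1,\dots,S_i\ni e_i$, so level $i$ holds at most $2F_i^2N_ik_{i+1}$ robots. Since $k_{i+1}\le|X_{i+1}|$ for $i<D$,
\begin{equation}\label{eq:count}
\text{levels } 0,\dots,j-1 \text{ hold at most } 2jF_{j-1}^2N_{j-1}k_j \text{ robots in total.}
\end{equation}

We show that $\OPT\le D+2$ if $\varphi$ is satisfiable, and conversely that $\varphi$ is satisfiable if $\OPT<3D$.

\medskip
$(\implies)$ For each $j$ fix a cover $\mathcal C_j$ of $X_j$ by $k_j$ sets, and for each $e\in X_j$ fix a set $C_j(e)\in\mathcal C_j$ containing it. Call a node of level $j$ \emph{main} if $S_i=C_i(e_i)$ for all $i<j$ and $S_j\in\mathcal C_j$. The root is also main. The main nodes form a subtree, in which the root has $k_1$ children and a node of level $j$ with last set $S$ has at most $|S|k_{j+1}$ children. On activation, each main node sends one robot to each main child. Thus the main nodes of level $j$ are active at time $j$.

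For $j\ge1$, every word of level $j$ has exactly $k_j$ main nodes, each with at least $F_j$ unused robots. These robots go to all the other nodes with that word. In this schedule every node is reached through at most $D$ tree edges followed by at most one twin edge, with no waiting. So the makespan is at most $D+2$.

\medskip
$(\impliedby)$ Suppose that $\varphi$ is unsatisfiable and fix any schedule. We may assume that robots move from node to node along edges. Let $t(v)$ be the first time at which an active robot is at $v$.

We define sets $L_j\subseteq X_1\times\dots\times X_j$ of \emph{late words}. The set $L_0$ consists of the empty word. For $j\ge1$, a word $(w,e)$ belongs to $L_j$ if $w\in L_{j-1}$ and every node $v$ of level $j$ with word $w$ whose last set contains $e$ has $t(v)\ge3j$. At least one such node exists, since every element lies in some set. It therefore suffices to prove that $L_D\ne\emptyset$.

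For $0\le i<D$, let $R_i$ be the set of nodes of level greater than $i$ whose word begins with a member of $L_i$. These sets are nested, and $R_0$ contains every node but the root. Twin edges preserve level and word, so an edge entering $R_i$ from outside is a tree edge from a node $z$ of level $i$. By the definition of $L_i$, this node has $t(z)\ge3i$. Hence
\begin{equation}\label{eq:enter}
t(u)\ge 3i+(a-i)\qquad\text{for every } u\in R_i \text{ of level } a.
\end{equation}

\emph{Claim. Let $v\in R_{j-1}$ have level $j$. A robot that starts at a node $u\ne v$ of level $a\ge j$ cannot reach $v$ before time $3j$.}

Suppose first that $u\in R_{j-1}$. If $a=j$, then $t(u)\ge3j-2$ by \eqref{eq:enter}, and the trip to $v$ takes at least $2$. If $a>j$, then $t(u)\ge3j-1$, and the trip takes at least $1$.

Otherwise there is an $i$ with $1\le i<j$ and $u\in R_{i-1}\setminus R_i$. Trace the robot back from $v$ to $u$, then trace back the robot that activated $u$, and so on. This gives a timed walk from the root through $u$ to $v$, which has speed at most one and visits no node $x$ before time $t(x)$. Let $y$ be its last node of level $i$ before $u$. The walk cannot enter $R_{i-1}$ between $y$ and $u$, so $y\in R_{i-1}$ and $t(y)\ge3i-2$. Since $v\in R_i$, after $u$ the walk enters $R_i$ from some node $z$ of level $i$, and $t(z)\ge3i$.

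On its way from $y$ through $u$ to $z$, the walk spends at least $2(j-i)$ on tree edges between levels $i$ and $j$. If $y=z$, this part begins at time $3i$ or later. If $y\ne z$, it begins at time $3i-2$ or later, but it must leave the subtree of $y$. So it also uses a twin edge or two edges between levels $i-1$ and $i$, which takes $2$ more. In both cases this part ends no earlier than $3i+2(j-i)$. Reaching $v$ takes at least $j-i$ more, and the Claim follows.

We now prove by induction that $|L_j|\ge\beta_jN_j$, which is true for $j=0$. Call a node $v\in R_{j-1}$ of level $j$ \emph{early} if $t(v)<3j$. By the Claim, an early node is activated by a robot that starts at a level less than $j$. By \eqref{eq:enter}, this happens during $[3j-2,3j)$, so no robot activates two early nodes. By \eqref{eq:count} and the induction hypothesis, the number of early nodes is at most
\[
2jF_{j-1}^2N_{j-1}k_j\le \tfrac12 g_jk_j\beta_{j-1}N_{j-1}\le\tfrac12 g_jk_j|L_{j-1}|.
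\]
Thus at least half of the words $w\in L_{j-1}$ have at most $g_jk_j$ early nodes. For such a word, the last sets of its early nodes leave at least $\gamma_j|X_j|$ elements $e$ uncovered, and each of them gives $(w,e)\in L_j$. Hence $|L_j|\ge\frac12|L_{j-1}|\gamma_j|X_j|\ge\beta_jN_j$.

In particular $L_D\neq\emptyset$, and the makespan is at least $3D$.
\end{proof}

A \emph{3D grid graph} is the graph induced by a finite subset of $\mathbb Z^3$, in which points at $L_1$ distance $1$ are adjacent. It models rectilinear motion among obstacles. As in \cite{Arkin06}, a vertex may hold any number of robots, including none.

\begin{corollary}\label{cor:grid}
For every $\epsilon>0$, Freeze-Tag is NP-Hard to approximate within $3-\epsilon$ on unweighted 3D grid graphs.
\end{corollary}

\begin{proof}
Number the nodes of $G$ from $1$ to $N$ and its edges from $1$ to $A$, and let $Z=D(2A+N)$. Represent node $i$ by the row of points $(x,2i,0)$ with $0\le x\le2A$, and put its robots at $(0,2i,0)$. If edge $a$ joins $i$ and $j$ and has length $\ell$, add the rectilinear path with corners $(2a,2i,0)$, $(2a,2i,\ell Z)$, $(2a,2j,\ell Z)$, $(2a,2j,0)$. These points have no adjacencies other than those along the rows and paths. Every distance of $G$ is multiplied by a factor between $2Z$ and $2Z+4A+2N=2Z(1+1/D)$. So the gap tends to $3$ as $D$ grows.
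\end{proof}

\section{Embedding}
We now remove the obstacles. The reduction needs twins to stay close compared with $D$, although their common ancestor in $T$ may be far away. It also needs each tree edge to have length about $1$, and no distance of $G$ to shrink by much. To meet these demands in $L_1$, we represent each node by the word of a random ancestor.

\begin{theorem}\label{thm:l1}
For every $\epsilon>0$ there are $c,\delta>0$ such that Freeze-Tag is NP-Hard to approximate within $3-\epsilon$ in $\mathbb Z^d$ with $L_1$ distance and $d\le c\log n$, even if every occupied point holds at least $n^\delta$ robots.
\end{theorem}

\begin{proof}
Fix an integer $M\ge7$, let $Q=M^{2M}$, and take the instance of Theorem~\ref{thm:graph} with $D=MQ$. Identifying twins in $T$ gives a tree. Extend it above the root by a path with vertices of levels $-1,\dots,-Q$, and call the result $W$. All its edges have length $1$. Let $\omega(u)$ be the vertex of $W$ that represents the node $u$. For distinct nodes $u,v$ put
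\[
m(u,v)=\min\{d_T(u,v),\ d_W(\omega(u),\omega(v))+2\}.
\]
Climbing from $u$ and $v$ to the level of the lowest common ancestor of $\omega(u)$ and $\omega(v)$ leads to equal or twin nodes. Therefore $d_G(u,v)\le m(u,v)$.

\medskip
\emph{One scale.} Fix an integer $2\le q\le Q$, and mark each non-root node of $T$ independently with probability $1/q$. We count a node among its own ancestors. Let $\rho_q(u)=\omega(u')$, where $u'$ is the lowest marked ancestor of $u$. If there is none, let $\rho_q(u)$ be the vertex of level $1-q$. In either case $\rho_q(u)$ is an ancestor of $\omega(u)$, and we denote their distance by $\lambda(u)$.

At the root $\lambda=q-1$. For a child $v$ of $u$, we have $\lambda(v)=0$ if $v$ is marked and $\lambda(v)=\lambda(u)+1$ otherwise. By induction, $\E\lambda(u)=q-1$ for every $u$. Define
\[
d_q(u,v)=\E\, d_W(\rho_q(u),\rho_q(v)).
\]
If $v$ is a child of $u$, then $d_q(u,v)=\frac1q\E(\lambda(u)+1)=1$. For any pair, $d_q(u,v)$ differs from $d_W(\omega(u),\omega(v))$ by at most $2(q-1)$. Hence $d_q\le2Q$ on twins, and, writing $m=m(u,v)$,
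\begin{equation}\label{eq:far}
d_q(u,v)\ge m-2q.
\end{equation}
We also claim that
\begin{equation}\label{eq:near}
d_q(u,v)\ge m(1-3m/q).
\end{equation}
We may assume $q>3m$. Let $a,b$ be the levels of $u,v$, so that $|a-b|\le m$. Since $m\le d_T(u,v)$, we can choose the $m_u$ lowest ancestors of $u$ and the $m_v$ lowest ancestors of $v$, with $m_u+m_v=m$, all strictly below the lowest common ancestor of $u$ and $v$. Exactly one of these $m$ nodes is marked with probability at least $\frac mq(1-\frac mq)$.

Condition on this event and on the marked node, which by symmetry is an ancestor of $u$. Then $\rho_q(u)$ has level at least $a-m+1$. Also $\rho_q(v)=\rho_q(v')$, where $v'$ is the ancestor of $v$ of level $b-m_v$. No ancestor of $v'$ was chosen, so the expected level of $\rho_q(v)$ is $b-m_v-q+1$. The conditional expected distance is thus at least $q-2m$. This gives $d_q(u,v)\ge m(1-m/q)(1-2m/q)$ and proves \eqref{eq:near}.

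\medskip
\emph{All scales.} Use the $M$ values $q=M^2,M^4,\dots,M^{2M}$. For a given pair, at most one of them lies strictly between $m/M$ and $mM$. For each of the others, \eqref{eq:far} or \eqref{eq:near} gives $d_q(u,v)\ge(1-3/M)m$. So the average of $d_q(u,v)$ over these values is at least $(1-4/M)m$.

\medskip
\emph{Coordinates.} Give each edge of $W$ one of $8MD^2$ colors, uniformly and independently of everything else. For a vertex $x$, let the vector $\chi(x)$ count the edges of each color on the path from the top of $W$ to $x$. Then $\|\chi(x)-\chi(y)\|_1\le d_W(x,y)$, with equality when the path from $x$ to $y$ repeats no color. That path has at most $4D$ edges, so equality holds with probability at least $1-1/M$.

Let $\Phi(u)$ be the concatenation of the $M$ vectors $\chi(\rho_q(u))$, divided by $M$. The variable $\|\Phi(u)-\Phi(v)\|_1$ lies in $[0,4D]$. Its mean is at most $1$ on tree edges, at most $2Q$ on twins, and at least $(1-5/M)d_G(u,v)$ on every pair.

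Concatenate $r$ independent copies of $\Phi$ and divide by $r$. By Hoeffding's inequality, the distance of a given pair differs from its mean by more than $1/M$ with probability at most $2\exp(-r/(8D^2M^2))$. For some $r=O(\log n)$, these bounds sum to less than $1/2$. A good outcome can be found deterministically in polynomial time by the method of conditional expectations. Indeed, each exponential moment in Hoeffding's bound is a product of $r$ factors, and each factor depends on only a constant number of marks and colors.

We obtain points in dimension $O(\log n)$ such that tree edges have length at most $1+1/M$, twins are within $2Q+1$, and every distance is at least $(1-6/M)d_G$. Put the robots of each node at its point.

If $\varphi$ is satisfiable, the schedule of Theorem~\ref{thm:graph} now has makespan at most
\[
D(1+1/M)+2Q+1\le D(1+4/M).
\]
Otherwise, monotonicity gives $\OPT\ge3D(1-6/M)$. The ratio exceeds $3-\epsilon$ for large $M$, and multiplying by $rM$ makes all coordinates integers.
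\end{proof}

The hardness also holds for robots at distinct points, because moving each robot by at most $\eta$ changes $\OPT$ by at most $2n\eta$. Moreover, a $(3-\epsilon)$-approximation for $L_1$ distance running in time $2^{2^{o(d)}}n^{O(1)}$ would solve $3SAT$ in time $2^{|\varphi|^{o(1)}}$. Under the Exponential Time Hypothesis, the doubly exponential dependence on the dimension in the scheme of \cite{Arkin06} is therefore unavoidable, even for ratios close to $3$.

\section{Algorithm}
We now match the lower bound for large groups. Let $V$ be the set of occupied locations in an arbitrary metric space, $s$ the location of the source, $b(v)$ the number of robots at $v$, and $|uv|$ the distance between $u$ and $v$. A \emph{location tree} is a spanning tree on $V$ rooted at $s$. Its \emph{radius} is the largest length of a path from $s$, and its \emph{height} is the largest number of edges on such a path. Running times omit a factor polynomial in the input length.

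\begin{theorem}\label{thm:alg}
There is a constant $C$ with the following property. If every occupied location holds at least $B\ge C\log^2n$ robots, then a schedule of makespan at most $3\,\OPT$ can be computed deterministically in time $n^{O(\log n/\log B)}$.
\end{theorem}

\begin{proof}
We may assume that $B$ is an integer with $2\le B\le n$. Let $H=2\lfloor\log_Bn\rfloor+2$, $\ell=\lceil\ln(4n)\rceil$ and $K=8(H+1)\ell$. For a large enough $C$ we have $B\ge4K$. We will compute a location tree of radius at most $\OPT$ in which every $v$ has at most $Kb(v)$ children, and then turn it into a schedule.

\medskip
\emph{A shallow tree exists.} Take an optimal schedule, and for each $v\ne s$ designate one robot that reaches $v$ first as its activator. Let the parent of $v$ be the previous location activated by that robot, or its starting location if there is none. This gives a location tree of radius at most $\OPT$. Each $v$ has at most $b(v)+1$ children, one for each of its robots and one for its activator.

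We flatten this tree recursively. Given a subtree with $N$ vertices and root $r$, repeatedly select a lowest vertex that has more than $N/B$ remaining descendants, counting itself, and set those descendants aside. Fewer than $B$ vertices are selected. Select $r$ as well, and make all other selected vertices children of $r$. The unselected vertices form components of at most $N/B$ vertices. The root of each component keeps its parent, which is selected, and we recurse on the component.

The recursion has at most $\lfloor\log_Bn\rfloor+1$ levels, and each contributes at most two edges to a path from $s$. So the new height is at most $H$. New parents are old ancestors, so the radius does not increase. A vertex gains children only in the one call of which it is the root, so $v$ ends with at most $b(v)+B\le2b(v)$ children.

\medskip
\emph{A linear program.} For a length limit $\Lambda$, consider all paths of distinct locations that start at $s$ and have at most $H$ edges and length at most $\Lambda$. Write $P'\succeq P$ if $P$ is a prefix of $P'$, possibly equal to it, and $\mathrm{end}(P)$ for the last location of $P$. We ask for numbers $x_P\ge0$ with $x_{(s)}=1$ and
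\begin{align}
\sum_{w}x_{Pw}&\le2b(\mathrm{end}(P))\,x_P &&\text{for all }P,\label{eq:deg}\\
\sum_{P'\succeq P,\ \mathrm{end}(P')=v}x_{P'}&\le x_P &&\text{for all $P$ and $v$, with equality if }P=(s).\label{eq:once}
\end{align}
The paths of the shallow tree give a $0/1$ solution when $\Lambda$ is its radius. By trying all $n^{O(H)}$ path lengths, we find a solution with $\Lambda\le\OPT$. Discard the paths with $x_P=0$.

\medskip
\emph{Rounding.} In one \emph{round} we keep $(s)$, and whenever $P$ is kept we keep each $Pw$ independently with probability $x_{Pw}/x_P$, which is at most $1$ by \eqref{eq:once}. Each $P$ is thus kept with probability $x_P$. Fix a location $v$.

Let $U$ be the number of kept paths ending at $v$, so that $\E U=1$. Two paths $P',P''$ with longest common prefix $P$ are both kept with probability $x_{P'}x_{P''}/x_P$. For fixed $P'$ there are at most $H+1$ choices of $P$, so \eqref{eq:once} gives $\E U^2\le H+1$. By Cauchy--Schwarz, $\Pr[U>0]\ge1/(H+1)$.

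Let $\mathcal A$ be the set of paths whose next-to-last location is $v$. No member of $\mathcal A$ is a prefix of another. Let $Y_P$ be the number of kept paths $P'\in\mathcal A$ with $P'\succeq P$, divided by $2b(v)$, and let $y_P=\E[Y_P\mid P\text{ kept}]$. We have $y_P\le1$: this is immediate for $P\in\mathcal A$, and otherwise follows from \eqref{eq:deg} and \eqref{eq:once}. With $\theta=1/(2H+2)$, we claim that every $P$ with $i$ edges satisfies
\begin{equation}\label{eq:mgf}
\E[e^{\theta Y_P}\mid P\text{ kept}]\le1+\frac{y_P}{H+1+i}.
\end{equation}
We use downward induction on $i$ and the inequality $e^{y/p}\le1+y/(p-1)$, valid for $0\le y\le1$ and $p>1$. If $P\in\mathcal A$ or $P$ has no extension, then $Y_P=y_P$ whenever $P$ is kept, and the inequality with $p=2H+2$ gives \eqref{eq:mgf}. Otherwise, by independence, the left side of \eqref{eq:mgf} is at most
\[
\prod_w\Big(1+\frac{x_{Pw}}{x_P}\cdot\frac{y_{Pw}}{H+2+i}\Big)\le\exp\Big(\frac{y_P}{H+2+i}\Big)\le1+\frac{y_P}{H+1+i}.
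\]

Run $(H+1)\ell$ independent rounds, and let $Y$ be the sum of their values of $Y_{(s)}$. The probability that no kept path ends at $v$ is at most $e^{-\ell}$. By \eqref{eq:mgf} we have $\E e^{\theta Y}\le e^\ell$, so $\Pr[Y>2\ell/\theta]\le e^{-\ell}$. Since $2\ell/\theta=K/2$ and $e^{-\ell}\le1/(4n)$, with probability at least $1/2$ every $v$ ends some kept path and is next-to-last in at most $Kb(v)$ kept paths. After any of the random choices have been fixed, both the probability of missing $v$ and $\E e^{\theta Y}$ can be evaluated bottom-up on the tree of paths. So the method of conditional expectations finds such an outcome in time $n^{O(H)}$.

For each $v\ne s$, take a shortest kept path ending at $v$, and let its next-to-last location be the parent of $v$. Since prefixes of kept paths are kept, this is a location tree of radius at most $\Lambda$. Every $v$ has at most $Kb(v)$ children.

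\medskip
\emph{The schedule.} Let $\tau(v)$ be the length of the path from $s$ to $v$ in this tree. Split the robots at each $v$ into $\lceil b(v)/2\rceil$ \emph{scouts} and $\lfloor b(v)/2\rfloor\ge2K$ \emph{couriers}. We show by induction from $s$ that each $v$ is active by time $3\tau(v)$.

When $v$ is activated, its scouts go to its $\lceil b(v)/2\rceil$ nearest children, or to all of them if there are fewer. If some children remain, the visited ones together hold at least $Kb(v)$ couriers, so we can send one courier to each remaining child. A courier that goes from a visited child $w$ to a remaining child $w'$ arrives by time
\[
3\tau(v)+|vw|+|ww'|\le3\tau(v)+2|vw|+|vw'|\le3\tau(v)+3|vw'|=3\tau(w').
\]
The scouts of a location serve only its children and its couriers serve only its siblings, so no robot is used twice. The makespan is at most $3\Lambda\le3\,\OPT$.
\end{proof}

Theorems~\ref{thm:l1} and~\ref{thm:alg} together determine the threshold for large groups.

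\begin{corollary}
The following hold both for general metrics and for $L_1$ distance in unbounded dimension.
\begin{enumerate}
\item With at least $n^\delta$ robots at every occupied location, ratio $3$ is achievable in polynomial time for every fixed $\delta>0$. No smaller constant has this property unless $\mathrm P=\mathrm{NP}$.
\item With at least $C\log^2n$ robots at every occupied location, ratio $3$ is achievable in quasi-polynomial time. No smaller constant is, unless every problem in NP can be solved in quasi-polynomial time.
\end{enumerate}
\end{corollary}

\section{Conclusion}
Every constant ratio below $3$ is NP-Hard for Freeze-Tag with $L_1$ distance in logarithmic dimension, and this bound is tight for large groups. We have not shown that it is tight for arbitrary instances, since small groups do not supply the couriers that our schedule needs. The main question left open is whether ratio $3+\epsilon$ can be reached without that assumption, even in quasi-polynomial time. Our embedding also relies on trees being isometric subsets of $L_1$, so it does not settle the threshold for the Euclidean distance in high dimension.

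\end{document}
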